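\documentclass[conference,letterpaper,10pt]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{cite}
\usepackage{amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}

\begin{document}
\title{A Short Proof of a Generalized\\ Cram\'er--Rao Bound Using Gram Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Cram\'er--Rao Lower Bound (CRLB) limits the covariance of an unbiased
estimator. Dhadumia and Ashok Kumar (2025) used information geometry to obtain a
version of it for the Basu--Harris--Hjort--Jones (BHHJ) divergence, in which the
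covariance is taken under an escort distribution. Proofs by the Cauchy--Schwarz
inequality are also known. In this paper, we prove the bound by differentiating
one identity and expanding one matrix product, as in the Gauss--Markov theorem.
The same two steps show that the information matrix is invertible and identify
the case of equality, for every real value of the parameter $\alpha$. We also
show that the bound is exactly the classical CRLB of a translated model.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Rao's paper of 1945 \cite{Rao1945} gave the Fisher information two roles. Its
inverse bounds the covariance of unbiased estimators, and it is a Riemannian
metric on the model. Amari and Nagaoka \cite[Sec.~2.5]{AN2000} deduced the first
role from the second. Since Eguchi's theory \cite{Eguchi1992} produces metrics
from other divergences, their method suggests further bounds. We first describe
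the one studied here.

Let $S=\{p_\theta:\theta\in\Theta\}$ be a family of strictly positive probability
distributions on a finite set $\cX$. Here $\Theta\subseteq\R^k$ is open and
$\theta\mapsto p_\theta(x)$ is differentiable for each $x$. For $\bx\in\cX^n$, put
$p_\theta(\bx)=\prod_{i=1}^n p_\theta(x_i)$. Gradients are column vectors taken
in the parameter, and sums over $\bx$ run through $\cX^n$. An estimator
$\hat\theta:\cX^n\to\R^k$ is \emph{unbiased} for $S$ if
$\sum_{\bx}p_\eta(\bx)\hat\theta(\bx)=\eta$ for all $\eta\in\Theta$.

In robust estimation, the observations come from a contaminated distribution
\begin{equation}
\label{eq:mixture}
(1-\epsilon)p_\theta+\epsilon\delta,\qquad 0\le\epsilon<1,
\end{equation}
where $\delta$ describes the outliers. Basu et al.\ \cite{BHHJ1998} reduce the
influence of outliers by multiplying the score by $p_\theta^\alpha$, with
$\alpha>0$. Their estimator minimizes what is now called the BHHJ divergence.
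Applied to this divergence on $\cX^n$, Eguchi's theory gives the
\emph{$\alpha$-Fisher information matrix}
\begin{equation}
\label{eq:G}
G_n^{(\alpha)}(\theta)\coloneqq\E_\theta\big[p_\theta(\bX)^\alpha\,
s_\theta(\bX)s_\theta(\bX)^\top\big],
\end{equation}
where $s_\theta\coloneqq\nabla\log p_\theta$. The main theorem of Dhadumia and
Ashok Kumar \cite[Th.~2]{DK2025}, which is inequality \eqref{eq:bound} below,
bounds an escort covariance of $\hat\theta$ in terms of this matrix.

We know of two earlier methods of proof. The one in \cite{DK2025} introduces a
new representation of tangent vectors, computes the Riemannian gradient of an
expectation on the whole simplex, and projects this gradient onto the model. The
shorter method goes back to Naudts \cite[Th.~1]{Naudts2004}, whose inequality for
a pair of families contains \eqref{eq:bound} as a special case. It applies the
Cauchy--Schwarz inequality to linear combinations of the estimator and of a
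modified score. This is carried out for Bregman divergences in
\cite[Th.~4]{DK2026} and for a larger class in \cite[Th.~3.1]{D2026}. Related
bounds appear in \cite{Bercher2013} and \cite{KM2020}.

Our proof writes the covariance and the information as Gram matrices $AA^\top$
and $BB^\top$, up to a normalizing constant. Unbiasedness gives $AB^\top=I$, and
the difference between the two sides of the bound is then itself a Gram matrix.
This last step is not new. It is the usual computation behind the Gauss--Markov
theorem \cite{Aitken1935,Freedman2004} and the matrix Cauchy--Schwarz inequality
\cite{Tripathi1999}, and it is a standard route to the classical CRLB.

Section~\ref{sec:translation} fixes notation and interprets \eqref{eq:G} as an
ordinary Fisher information. Section~\ref{sec:bound} contains the theorem, its
proof, and some consequences. Section~\ref{sec:summary} compares the proof with
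the earlier ones.

\section{The $\alpha$-Fisher Information Matrix and a Translated Model}
\label{sec:translation}
Fix $\alpha\in\R$ and $\theta\in\Theta$, and let
\[
w(\bx)\coloneqq p_\theta(\bx)^{1-\alpha},\qquad
Z\coloneqq\sum_{\bx}w(\bx).
\]
The \emph{escort distribution} is $p_{\alpha,\theta}\coloneqq w/Z$. Let $m$ and
$V=V_{\alpha,\theta}[\hat\theta]$ be the mean and the covariance matrix of
$\hat\theta$ under $p_{\alpha,\theta}$, and write $G=G_n^{(\alpha)}(\theta)$.
Written as sums, the definitions of $V$ and $G$ are
\begin{align}
ZV&=\sum_{\bx}w(\bx)\big(\hat\theta(\bx)-m\big)
\big(\hat\theta(\bx)-m\big)^\top,\label{eq:Vsum}\\
G&=\sum_{\bx}\frac{1}{w(\bx)}\nabla p_\theta(\bx)
\nabla p_\theta(\bx)^\top.\label{eq:Gsum}
\end{align}
In what follows $\eta$ denotes a variable parameter, while $\theta$, $w$, $Z$ and
$m$ stay fixed.

The next proposition explains why a classical argument is enough for every
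$\alpha$. The proof of Theorem~\ref{thm:main} does not depend on it.

\begin{proposition}
\label{prop:translation}
Let $\hat\theta$ be unbiased for $S$. For $\eta$ near $\theta$,
\begin{equation}
\label{eq:translate}
q_\eta\coloneqq p_{\alpha,\theta}+p_\eta-p_\theta
\end{equation}
is a strictly positive probability distribution on $\cX^n$. In the model
$\{q_\eta\}$, the statistic $\hat\theta-m+\theta$ is unbiased for $\eta$. At
$\eta=\theta$, its covariance is $V$ and the ordinary Fisher information is $ZG$.
\end{proposition}

\begin{proof}
The total mass of $q_\eta$ is $1+1-1=1$. Since $q_\theta=w/Z>0$ and $\cX^n$ is
finite, $q_\eta>0$ for $\eta$ near $\theta$. The mean of $\hat\theta$ under
$q_\eta$ is $m+\eta-\theta$, and its covariance under $q_\theta$ is $V$ by
definition. Finally, $\nabla q_\eta=\nabla p_\eta$, so the Fisher information at
$\theta$ is $\sum_{\bx}(Z/w)\nabla p_\theta\nabla p_\theta^\top=ZG$.
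\end{proof}

\section{The Generalized Cram\'er--Rao Bound}
\label{sec:bound}
We come to the main theorem. Symmetric matrices are ordered by declaring
$M\ge N$ when $M-N$ is positive semi-definite.

\begin{theorem}
\label{thm:main}
Let $\alpha\in\R$, $n\ge1$ and $\theta\in\Theta$, and let $\hat\theta$ be unbiased
for $S$. Then $G_n^{(\alpha)}(\theta)$ is invertible and
\begin{equation}
\label{eq:bound}
V_{\alpha,\theta}[\hat\theta]\ge
\frac{1}{\sum_{\bx}p_\theta(\bx)^{1-\alpha}}
\big[G_n^{(\alpha)}(\theta)\big]^{-1}.
\end{equation}
Equality holds if and only if, for all $\bx\in\cX^n$,
\begin{equation}
\label{eq:equality}
\hat\theta(\bx)-m=\big[G_n^{(\alpha)}(\theta)\big]^{-1}
p_\theta(\bx)^\alpha s_\theta(\bx).
\end{equation}
\end{theorem}

\begin{proof}
Let $A$ and $B$ be the $k\times|\cX|^n$ matrices whose columns, indexed by $\bx$,
are respectively
\[
\sqrt{w(\bx)}\,\big(\hat\theta(\bx)-m\big)
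\quad\text{and}\quad
\nabla p_\theta(\bx)\big/\sqrt{w(\bx)}.
\]
By \eqref{eq:Vsum} and \eqref{eq:Gsum}, $AA^\top=ZV$ and $BB^\top=G$.
Differentiating
\[
\sum_{\bx}\big(\hat\theta(\bx)-m\big)p_\eta(\bx)=\eta-m
\]
at $\eta=\theta$ gives $AB^\top=I$. Hence $B$ has rank $k$, so $G$ is invertible,
and
\begin{align*}
0&\le(A-G^{-1}B)(A-G^{-1}B)^\top\\
&=ZV-G^{-1}-G^{-1}+G^{-1}\;=\;ZV-G^{-1}.
\end{align*}
This is \eqref{eq:bound}. The product vanishes exactly when $A=G^{-1}B$, which is
\eqref{eq:equality}.
\end{proof}

\begin{remark}
In \cite[Th.~2]{DK2025} the sample is drawn from \eqref{eq:mixture}. Unbiasedness
and both sides of \eqref{eq:bound} are defined there through $S$ alone, as they
are here. Theorem~\ref{thm:main} therefore gives that statement for every
$\epsilon$ and $\delta$. The criterion \eqref{eq:equality} also appears in
\cite[Th.~3]{DK2026}.
\end{remark}

\begin{remark}
\label{rem:classical}
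The case $\alpha=0$ of \eqref{eq:bound} is the classical CRLB. Conversely, by
Proposition~\ref{prop:translation}, the classical CRLB for one observation from
the model \eqref{eq:translate} reads $V\ge(ZG)^{-1}$ at $\eta=\theta$. This is
\eqref{eq:bound} for arbitrary $\alpha$. A reader who takes the classical bound
as known thus needs only the translation \eqref{eq:translate}.
\end{remark}

The criterion \eqref{eq:equality} settles the Bernoulli case. Strict inequality is
asserted for $\alpha\ne0$ in \cite[Ex.~1]{DK2025}, and we find that the point
$\theta=1/2$ has to be excluded.

\begin{example}
Let $p_\theta$ be Bernoulli with $\theta\in(0,1)$, let $n\ge2$, and let
$\hat\theta$ be the sample mean. Then equality holds in \eqref{eq:bound} if and
only if $\alpha=0$ or $\theta=1/2$.

Indeed, if $\alpha=0$ then $Z=1$ and $V=\theta(1-\theta)/n=1/G$. If $\theta=1/2$
then $V=1/(4n)$, $Z=2^{n\alpha}$ and $G=4n\,2^{-n\alpha}$, so equality holds
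again. Otherwise $\rho\coloneqq(\theta/(1-\theta))^\alpha\ne1$. With
$j=\sum_ix_i$, the right side of \eqref{eq:equality} is a non-zero multiple of
$f(j)=\rho^j(j-n\theta)$, while the left side is affine in $j$. So equality would
force the second difference $f(j+2)-2f(j+1)+f(j)$, which equals
\[
\rho^j(\rho-1)\big[(\rho-1)(j-n\theta)+2\rho\big],
\]
to vanish for $0\le j\le n-2$. If $n\ge3$, the bracket cannot vanish at both
$j=0$ and $j=1$. If $n=2$, its value at $j=0$ is $2\rho(1-\theta)+2\theta>0$.
\end{example}

The link with BHHJ estimation in \cite[Prop.~2]{DK2025} also follows at once.

\begin{proposition}
If $\hat\theta$ attains \eqref{eq:bound} at $\theta$, then its covariance under
$p_\theta$ is $G^{-1}KG^{-1}$, where $K$ is the covariance of
$p_\theta(\bX)^\alpha s_\theta(\bX)$ under $p_\theta$.
\end{proposition}

\begin{proof}
By \eqref{eq:equality}, $\hat\theta$ differs by a constant from
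$G^{-1}p_\theta^\alpha s_\theta$, and $G$ is symmetric.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:main} works for any positive weight $w$, with $V$
and $G$ defined by \eqref{eq:Vsum} and \eqref{eq:Gsum}. One may also replace
$\hat\theta$ by any statistic $T$, provided that $G$ is invertible. If $J$ is the
Jacobian of $\eta\mapsto\E_\eta[T]$ at $\theta$, then $AB^\top=J$, and the same
expansion gives
\begin{equation}
\label{eq:general}
ZV-JG^{-1}J^\top=RR^\top,\quad R\coloneqq A-JG^{-1}B.
\end{equation}
For a Bregman generator $\varphi$ with $\varphi''>0$, the choice
$w=1/\varphi''(p_\theta)$ gives \cite[Th.~2]{DK2026}.

The geometric identity \cite[Th.~1]{DK2025}, on which the original proof rests,
is another case of \eqref{eq:general}. Take $n=1$, let $T$ be scalar, and let
$\theta$ be a coordinate system on the whole simplex. The $|\cX|-1$ rows of $B$
are then independent and orthogonal to $\sqrt w$, so together with $\sqrt w$ they
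span $\R^{\cX}$. Since $RB^\top=0$ and $R\sqrt w=0$, we get $R=0$. Thus
$ZV=JG^{-1}J^\top$, which is that identity in coordinates.
\end{remark}

\section{Summary and Concluding Remarks}
\label{sec:summary}
We proved the generalized Cram\'er--Rao bound of \cite{DK2025} directly from the
definitions, with one differentiation and one matrix product. Tangent
representations, Riemannian gradients and the passage through the whole simplex
are not needed. The reason is that the weight $w$ enters the covariance and the
information reciprocally, so it cancels in $AB^\top$.

The Cauchy--Schwarz proofs \cite{Naudts2004,DK2026,D2026} are closer to ours, and
the gain over them is smaller, since they too rest on the non-negativity of a
square. To reach the matrix bound in that way, one assumes that $G$ is positive
definite, passes to scalars with two test vectors, and invokes the Cauchy--Schwarz
inequality. One then chooses one test vector in terms of the other and cancels a
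common factor. The case of equality takes a further argument to determine a
constant of proportionality. Here a single expansion replaces these steps, the
positive definiteness of $G$ is a conclusion, and the case of equality is read
off from the same line.

Finally, Proposition~\ref{prop:translation} shows that on a finite sample space
the generalized bound is an instance of the classical one. Translation in the
simplex is the familiar mixture parallel transport \cite{AN2000}. An earlier
generalized bound is known to be the classical CRLB of an escort family
\cite{KM2020,MK2021}, but it concerns estimators that are unbiased under that
family. The translation \eqref{eq:translate} passes through the escort
distribution while preserving unbiasedness up to a constant, and we have not seen
it used for this purpose. On an infinite sample space the translated densities
need not stay positive. The identity \eqref{eq:general}, however, holds with
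integrals in place of sums, as long as $Z$, $V$ and $G$ are finite, $G$ is
invertible, and $\int(T-m)p_\eta$ may be differentiated under the integral sign.

\end{document}
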